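# Actively Learning $\mathcal{ELI}$-Concepts under $\mathcal{EL}$-Ontologies Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether $\mathcal{ELI}$-concepts, that is, tree-shaped conjunctive queries (CQs), can be learned efficiently under $\mathcal{EL}$-ontologies in Angluin's framework of active learning. Funk, Jung, and Lutz proved this for symmetry-free concepts and left the general case open. We give a negative answer that already holds for one fixed ontology with four axioms and a fixed signature. (1) $\mathcal{ELI}$-concepts are not polynomial query learnable with membership and equivalence queries, even when unrestricted CQs are admitted as hypotheses. (2) Predicting them with membership queries is at least as hard as predicting Boolean formulas with membership queries. If inverting RSA or factoring Blum integers is intractable, there is thus no polynomial time learner for any hypothesis language that can be evaluated in polynomial time. We also give an algorithm that learns all $\mathcal{ELI}$-concepts under $\mathcal{EL}^r$-ontologies in normal form. Its running time is polynomial in the usual parameters and in the *ambiguity* of the ontology.

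## 1 Introduction

A description logic (DL) concept or query often has to be written by somebody who knows the logic, on behalf of somebody who knows the domain. Angluin's exact learning [1] models this as a dialogue between a learner and an oracle. Without an ontology, the dialogue can be kept short: all conjunctive queries (CQs) are learnable in polynomial time [7, 8]. In DL applications, however, queries are interpreted under an ontology, and many large ontologies are formulated in the $\mathcal{EL}$ family.

The aim of this paper is to determine whether efficient learning survives the addition of an $\mathcal{EL}$-ontology. Funk, Jung, and Lutz [12] showed that it does for $\mathcal{EL}$-concepts, for certain chordal CQs, and for $\mathcal{ELI}$-concepts that are *symmetry-free*, meaning that they have no subconcept $\exists r.(C\sqcap\exists r^-.D)$ with $r$ a role name. This condition excludes concepts as simple as "shares a parent with a doctor". They left open whether it can be removed.

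We use their protocol. Both parties know the ontology $\mathcal O$, and the oracle holds a target $q_T$. A *membership query* asks whether a given individual is an answer to $q_T$ on a given ABox under $\mathcal O$. An *equivalence query* proposes a hypothesis, which the oracle accepts or refutes by a counterexample.

Our main results are that symmetry-freeness cannot be removed, and that this is already so for the ontology
$$\mathcal O_*=\{\,A_i\equiv\exists r.(A_i\sqcap B_j)\mid i,j\in\{0,1\}\,\}.$$
We first prove that $\mathcal{ELI}$-concepts are not polynomial query learnable under $\mathcal O_*$, even with arbitrary CQs as hypotheses. This needs no complexity assumption. It extends to every class of CQs that contains the $\mathcal{ELI}$-concepts, such as acyclic CQs, chordal CQs, and all CQs.

One might hope to escape by admitting richer hypotheses or by settling for approximation. We rule this out under standard cryptographic assumptions: with random examples and membership queries, it is not even possible to predict the answers to the target in polynomial time. Reasoning is not the obstacle, since $\mathcal{ELI}$-concepts can be evaluated under $\mathcal{EL}$-ontologies in polynomial time [5].

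Both proofs simulate disjunction in a Horn logic. The names $A_0$ and $A_1$ generate binary trees with the same branches. A concept that describes one secret branch therefore behaves like $A_0\sqcup A_1$, unless the learner guesses the branch or tests many branches at once by merging them. Inverse roles can detect merging, and we build targets that answer "yes" when it occurs.

In addition, we identify a feature of $\mathcal O_*$ without which there is no hardness: exponentially many anonymous elements are reached by the same sequence of roles. We call the number of such elements the *ambiguity*. For ontologies in normal form, we show that all $\mathcal{ELI}$-concepts are polynomial time learnable whenever the ambiguity is polynomially bounded.

Complete proofs are given in the appendix.

**Related work.** The closest lower bound is that of [12] for $\mathcal{EL}$-concepts under $\mathcal{ELI}$-ontologies. It uses ontologies of growing size that contain inverse roles. We borrow from it the strategy of making dangerous membership queries positive and giving counterexamples that exclude a single candidate. Later work showed that $\mathcal{ELI}$-concepts are polynomial time learnable under several dialects of DL-Lite [13, 14]; see also the thesis [11].

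Without ontologies, even path-shaped CQs are not efficiently PAC learnable unless $\mathrm{RP}=\mathrm{NP}$, but all CQs become so when membership queries are added [9]. Our second result shows that this remedy fails under $\mathcal O_*$. The encoding of literals in Section 3.2 follows the style of [9, 15]. Cryptographic hardness with membership queries is known for CQs evaluated over one fixed structure [10], where the learner cannot choose the data. Our algorithm refines the product-and-minimize approach of [7, 8, 12] and uses a variant of the compact models of [16].

## 2 Preliminaries

**Concepts and Ontologies.** A *role* is a role name $r$ or its inverse $r^-$. *$\mathcal{ELI}$-concepts* are built from $\top$ and concept names by $C\sqcap D$ and $\exists R.C$ with $R$ a role. *$\mathcal{EL}$-concepts* use no inverses. For a word $\rho=R_1\cdots R_k$, we write $\exists\rho.C$ for $\exists R_1\cdots\exists R_k.C$.

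An *$\mathcal{EL}$-ontology* is a finite set of inclusions $C\sqsubseteq D$ between $\mathcal{EL}$-concepts, and $C\equiv D$ abbreviates two inclusions. An *$\mathcal{EL}^r$-ontology* may also contain range restrictions $\exists r^-.\top\sqsubseteq C$. It is in *normal form* if its inclusions have the shapes
$$A\sqcap A'\sqsubseteq B,\quad A\sqsubseteq\exists r.B,\quad \exists r.A\sqsubseteq B,\quad \exists r^-.\top\sqsubseteq B,$$
with $A,A',B$ concept names or $\top$.

An *ABox* $\mathcal A$ is a finite set of assertions $A(a)$, $\top(a)$, and $r(a,b)$, and $\mathsf{ind}(\mathcal A)$ is its set of individuals. Interpretations are viewed as possibly infinite ABoxes, with the standard semantics [4]. The *size* of an object is the number of symbols needed to write it.

**CQs and Homomorphisms.** All CQs have one answer variable. We write $\mathcal A,\mathcal O\models q(a)$ if $q$ holds at $a$ in all models of $\mathcal A$ and $\mathcal O$. An $\mathcal{ELI}$-concept $C$ is also viewed as a CQ and as a tree-shaped ABox $\mathcal A_C$ with a root. Then $\mathcal O\models C\sqsubseteq D$ iff the root of $\mathcal A_C$ is an answer to $D$ under $\mathcal O$.

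A model of $\mathcal A$ and $\mathcal O$ is *universal* if it maps homomorphically into every such model, fixing the individuals. The answers to a CQ can be read off any universal model. A CQ holds at a tuple in a direct product iff it holds at all components. Products of models of an $\mathcal{EL}^r$-ontology are again models.

**Learning.** The learner knows $\mathcal O$ and a finite signature $\Sigma$ that contains the symbols of $\mathcal O$ and $q_T$. A counterexample is a pair $(\mathcal A,a)$ on which hypothesis and target disagree under $\mathcal O$. In *CQ-equivalence queries*, the hypothesis may be any CQ.

A class is *polynomial time learnable* if some algorithm identifies every target up to equivalence under $\mathcal O$, and at each moment has used time polynomial in the sizes of $q_T$, $\mathcal O$, $\Sigma$, and the largest counterexample so far. For *polynomial query learnability*, this bound applies only to the total size of the queries.

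A *predictor* [2] receives bounds on the sizes of the target and the examples, and some $\varepsilon>0$. It may ask membership queries and draw labeled examples from an unknown distribution. Finally, it receives one unlabeled example from that distribution and guesses the label without further queries. A class is *polynomially predictable with membership queries* if some randomized predictor errs with probability at most $\varepsilon$, for all targets and distributions, in time polynomial in the bounds and $1/\varepsilon$. A polynomial time learner whose hypotheses can be evaluated in polynomial time yields such a predictor [1, 2].

## 3 Learning under a Fixed $\mathcal{EL}$-Ontology

We prove two lower bounds for the ontology $\mathcal O_*$.

**Theorem 1.** *$\mathcal{ELI}$-concepts are not polynomial query learnable under $\mathcal O_*$ with membership and CQ-equivalence queries. More precisely, for every learning algorithm and $n\ge2$, there are a target of size $O(n^5)$ over $\{A_0,A_1,B_0,B_1,r,s,t\}$ and an oracle with counterexamples of size $O(n^5)$ that force queries of total size at least $2^{n/2}$.*

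**Theorem 2.** *There is a finite signature $\Sigma$ such that, if $\mathcal{ELI}$-concepts over $\Sigma$ are polynomially predictable with membership queries under $\mathcal O_*$, then so are Boolean formulas.*

Angluin and Kharitonov [2] proved that Boolean formulas are not polynomially predictable with membership queries if any of the following is intractable: inverting RSA, factoring Blum integers, or recognizing quadratic residues modulo a composite.

**Corollary 1.** *Under any of these three assumptions, $\mathcal{ELI}$-concepts are not polynomially predictable with membership queries under $\mathcal O_*$. Nor are they polynomial time learnable with membership and equivalence queries, for any hypothesis language that can be evaluated in polynomial time.*

The statement on prediction needs some assumption. If $\mathrm P=\mathrm{NP}$, a smallest concept that fits a sample can be found efficiently, and Occam's razor [6] gives a predictor.

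### 3.1 Locks and Alarms

Throughout Section 3, $\models$ and $\sqsubseteq$ refer to $\mathcal O_*$. We call $A_0$ and $A_1$ *keys*. Let $T_i$ be the infinite binary $r$-tree in which every element is labeled $A_i$ and has one successor labeled $B_0$ and one labeled $B_1$. A universal model $\mathcal U_{\mathcal A}$ is obtained from $\mathcal A$ in two steps:

1. exhaustively add $A_i(a)$ whenever $r(a,b)$, $A_i(b)$, and some $B_j(b)$ are present;
2. for every $A_i(a)$, attach a copy of $T_i$ with root $a$.

Only $r$-edges lead to anonymous elements. We write $\mathcal U_C$ for $\mathcal U_{\mathcal A_C}$.

Fix $\ell\geq1$. For $w\in\{0,1\}^\ell$ and $1\le k\le\ell$, define the *lock* $L_w$ and the *collision* $P_k$ by
$$\begin{aligned}
L_w&=\exists r.(B_{w_1}\sqcap\exists r.(B_{w_2}\sqcap\cdots\sqcap\exists r.B_{w_\ell})),\\
P_k&=\exists r^\ell.\big(\exists(r^-)^{\ell-k}.B_0\sqcap\exists(r^-)^{\ell-k}.B_1\big).
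\end{aligned}$$
Each key implies every lock and no collision. A word $w$ is *exposed* in $\mathcal A$ if some individual satisfies $L_w$ in $\mathcal U_{\mathcal A}$, but satisfies no key and no collision.

**Lemma 1.** *At most $|\mathsf{ind}(\mathcal A)|^2$ words are exposed in $\mathcal A$.*

We would like to forbid collisions, but CQs are monotone. Instead, we make ABoxes with collisions uninformative. An *alarm system* consists of $\mathcal{ELI}$-concepts $K,Z_1,\dots,Z_m$ that do not use the role name $s$, such that $K\not\sqsubseteq Z_k$ for all $k$ and $Z_l\not\sqsubseteq Z_k$ for all $l\ne k$. The $Z_k$ are the *alarms*. An individual is *quiet* if it satisfies no alarm, and an $s$-free concept is *quiet* if it implies none. Put $E_k=\exists s^-.\exists s.Z_k$ and
$$Q(C)=\exists s.\Big(C\sqcap\mathop{\sqcap}_{l}E_l\Big)\ \sqcap\ \mathop{\sqcap}_{k}\exists s.\Big(K\sqcap\mathop{\sqcap}_{l\ne k}E_l\Big).$$
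Suppose the witness for $C$ satisfies the alarm $Z_k$. Then the $k$-th copy of $K$ acquires its missing conjunct $E_k$ and can take over.

**Lemma 2.** *Let $C$ be $s$-free.*

1. *If $J$ is a quiet concept, then $Q(J)\sqsubseteq Q(C)$ iff $J\sqsubseteq C$.*
2. *Let $\mathcal A\models Q(C)(a)$. Then $\mathcal A\models Q(K)(a)$, or there is a quiet individual $b$ such that $\mathcal A\models C(b)$ and, for all concepts $J$, $\mathcal A\models J(b)$ implies $\mathcal A\models Q(J)(a)$.*

### 3.2 Exact Learning

Hiding $w$ is not enough for Theorem 1. A hypothesis with many locks might force a large counterexample, which would raise the learner's budget. We therefore add a second secret $z$ that lets the oracle refute every hypothesis with a small counterexample.

Let $\ell=n$ and $p=3n+1$. We use words of length $p$ whose letters $0,1,*,L,P_k$ stand for the concepts $A_0,A_1,\top,L_w,P_k$. Such a word $\alpha$ defines the concept
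$$\langle\alpha\rangle=\exists t.(\alpha_1\sqcap\exists t.(\alpha_2\sqcap\cdots\sqcap\exists t.\alpha_p)).$$
Positions $3k-1$ and $3k$ form the *$k$-th pair*, and the remaining $n+1$ positions are *separators*. Let $\lambda_0=1*$ and $\lambda_1=*1$. For $1\le k\le n$, $i\in\{0,1\}$, $z\in\{0,1\}^n$, and two-letter words $\sigma$, put
$$\begin{aligned}
g_k(\sigma)&=(111)^{k-1}\;1\,\sigma\,0\;(110)^{n-k},\\
\gamma_z&=1\,\lambda_{z_1}\,L\,\lambda_{z_2}\,L\cdots L\,\lambda_{z_n}\,0,\\
\varphi_k&=*^{3k-2}\;00\;*^{3(n-k)+1},\\
\psi_{k,i}&=*^{3k-3}\;1\,\lambda_i\,0\;*^{3(n-k)}.
\end{aligned}$$
Define
$$D(\sigma_1,\dots,\sigma_n)=\mathop{\sqcap}_k\langle g_k(\sigma_k)\rangle,\qquad C_{w,z}=D(LL,\dots,LL)\sqcap\langle\gamma_z\rangle.$$

Call $D(\sigma_1,\dots,\sigma_n)$ *valid* if all $\sigma_k$ are in $\{01,10,11\}$. For $x\in\{0,1\}^n$, let $J_x$ be the valid concept with $\sigma_k=01$ if $x_k=0$ and $\sigma_k=10$ if $x_k=1$. Let $J_\emptyset=D(00,\dots,00)$.

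If all $\sigma_k$ are in $\{0,1\}^2$, then $D(\sigma_1,\dots,\sigma_n)\sqsubseteq C_{w,z}$ iff some $\sigma_k$ has a $1$ where $\lambda_{z_k}$ has one. Hence:

- **(F1)** $J_x\sqsubseteq C_{w,z}$ iff $x\ne z$, and $J_\emptyset\not\sqsubseteq C_{w,z}$.
- **(F2)** For every valid $J$, all but at most one $z$ satisfy $J\sqsubseteq C_{w,z}$ for all $w$.

We take $K=J_{0\cdots0}$ and the following alarms:

- the *key alarms* $\langle\varphi_k\rangle\sqcap\langle\psi_{j,i}\rangle$, for $1\le k,j\le n$ and $i\in\{0,1\}$;
- the *collision alarms* $\langle *^{j-1}P_k\,*^{p-j}\rangle$, for $1\le j\le p$ and $1\le k\le n$.

No alarm implies another. The $J_x$ are quiet because they imply no $\langle\varphi_k\rangle$, and $J_\emptyset$ is quiet because it implies no $\langle\psi_{j,i}\rangle$; none of them contains a collision.

The candidate targets are $q_{w,z}=Q(C_{w,z})$. There are $O(n^2)$ alarms of size $O(n)$, so the targets and the ABoxes $\mathcal A_x:=\mathcal A_{Q(J_x)}$ have size $O(n^5)$. By Lemma 2 and (F1), the root of $\mathcal A_x$ is an answer to $q_{w,z}$ iff $x\neq z$.

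The next two lemmas deal with membership and equivalence queries, respectively.

**Lemma 3.** *If $w$ is not exposed in $\mathcal A$ and $\mathcal A\models q_{w,z}(a)$, then $\mathcal A\models Q(J)(a)$ for some valid $J$.*

**Lemma 4.** *There is an ABox $\mathcal N$ of size $O(n^5)$ with an individual $a$ such that*

1. *$\mathcal N\not\models q_{w,z}(a)$ for all $w$ and $z$;*
2. *$\mathcal N\models q(a)$ for every CQ $q$ that has the root of every $\mathcal A_x$ as an answer.*

Thus every hypothesis is refuted by $\mathcal N$ or by some $\mathcal A_x$. Each query excludes at most one $z$, and by Lemma 1 it excludes only few $w$. Theorem 1 follows by counting.

### 3.3 Prediction

For Theorem 2, we hide a Boolean formula $F$ over $x_1,\dots,x_n$ in the target. We assume that $F$ is a complete binary tree of NAND gates of depth $d\ge1$ with literals at the leaves, and that $F(0,\dots,0)=1$. Keys now represent truth values, and we define new concepts $J_x$, a new $K$, and new alarms.

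We use role names $t,e_0,e_1,u$. Given concepts $X_{k,c}$ for $1\le k\le n$ and $c\in\{0,1\}$, let
$$\begin{aligned}
V_{0,c}&=A_c\sqcap\mathop{\sqcap}_k\exists u^k.X_{k,c},\\
V_{h+1,c}&=A_c\sqcap\mathop{\sqcap}_{\mathrm{nand}(c_0,c_1)=c}\exists t.(\exists e_0.V_{h,c_0}\sqcap\exists e_1.V_{h,c_1}).
\end{aligned}$$
The *frame* is $V_{d,1}\sqcap\mathop{\sqcap}_k\exists u^k.X_{k,1}$. Let $D_w$ be the frame in which all $X_{k,c}$ are $L_w$. For $x\in\{0,1\}^n$, let $J_x$ be the frame with $X_{k,c}=A_{[x_k=c]}$, where $[\cdot]$ denotes the truth value. Informally, $J_x$ contains the evaluation of every formula of depth $d$ that is true at $x$.

Formulas are represented by
$$\begin{gathered}
G_{x_k}=\exists u^k.A_1,\qquad G_{\neg x_k}=\exists u^k.A_0,\\
G_{\mathrm{nand}(F_0,F_1)}=\exists t.\big(\exists e_0.(L_w\sqcap G_{F_0})\sqcap\exists e_1.(L_w\sqcap G_{F_1})\big).
\end{gathered}$$
Put $C_{w,F}=D_w\sqcap G_F$.

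An *address* of depth $h\le d$ is a word $te_{i_1}\cdots te_{i_h}$. The alarms detect wrong gates, wrong leaves, and collisions:

- **(a)** $\exists\pi.(A_c\sqcap\exists t.(\exists e_0.A_{c_0}\sqcap\exists e_1.A_{c_1}))$, for addresses $\pi$ of depth less than $d$ and $c\ne\mathrm{nand}(c_0,c_1)$;
- **(b)** $\exists u^k.A_i\sqcap\exists\pi.(A_c\sqcap\exists u^k.A_j)$, for addresses $\pi$ of depth $d$, $1\le k\le n$, and $j\ne[i=c]$;
- **(c)** $\exists\pi u^k.P_j$, for all addresses $\pi$, $0\le k\le n$, and $1\le j\le\ell$.

No alarm implies another, and every $J_x$ is quiet. We take $K=J_{0\cdots0}$ and the target $Q(C_{w,F})$. All these concepts have size polynomial in $n$, $\ell$, and $2^d$.

For an individual $b$ of $\mathcal A$, define $x(b)\in\{0,1\}^n$ by $x(b)_k=1$ iff $\mathcal A\models\exists u^k.A_1(b)$.

**Lemma 5.**

1. *If $F(x)=1$, then $J_x\sqsubseteq C_{w,F}$.*
2. *If $w$ is not exposed in $\mathcal A$, $b$ is quiet, and $\mathcal A\models C_{w,F}(b)$, then $\mathcal A\models J_{x(b)}(b)$ and $F(x(b))=1$.*

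As long as $w$ is not exposed, the target thus behaves like the union of all $Q(J_x)$ with $F(x)=1$. A membership query reveals only values of $F$, although the target contains a full description of $F$.

## 4 Learning under Ontologies of Low Ambiguity

Let $\mathcal O$ be an $\mathcal{EL}^r$-ontology in normal form. A *type* is a set $\tau$ of concept names from $\Sigma$ that is closed under consequence with respect to $\mathcal O$. We identify $\tau$ with its conjunction. Let $\mathsf{succ}_r(\tau)$ consist of the maximal types $\tau'$ with $\mathcal O\models\tau\sqsubseteq\exists r.\tau'$.

Each such *anonymous type* $\tau'$ consists of the names implied by $B\sqcap\exists r^-.\top$, for some $A\sqsubseteq\exists r.B$ in $\mathcal O$. So there are at most $|\mathcal O|$ anonymous types, and $\mathsf{succ}_r$ is computable in polynomial time [3].

Let $T_\tau$ be the tree with root type $\tau$ in which every element of type $\tau'$ has one $r$-successor of each type in $\mathsf{succ}_r(\tau')$, for each $r$. The *word* of an element is the sequence of role names that leads to it from the root. The *ambiguity* $\mathsf{amb}_{\mathcal O}(n)$ is the largest number of elements of a tree $T_\tau$ that share a word of length at most $n$.

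**Theorem 3.** *$\mathcal{ELI}$-concepts are learnable under $\mathcal{EL}^r$-ontologies $\mathcal O$ in normal form, using membership queries and equivalence queries with $\mathcal{ELI}$-concepts as hypotheses. The running time is polynomial in the sizes of $q_T$, $\mathcal O$, $\Sigma$, and the largest counterexample so far, and in $\mathsf{amb}_{\mathcal O}(n)$, where $n$ is the number of variables of $q_T$.*

For fixed $\mathcal O$, a criterion of Weber and Seidl for finite automata [18] applies. The ambiguity is polynomially bounded unless some $T_\tau$, with $\tau$ anonymous, contains two distinct elements of type $\tau$ with the same word. For example, replace the labels $B_0,B_1$ in $\mathcal O_*$ by two role names. The resulting ontology $\{A_i\equiv\exists r_j.A_i\mid i,j\in\{0,1\}\}$ has ambiguity $2$, and so admits polynomial time learning.

### 4.1 Algorithm Overview

An ABox is *saturated* if it contains all entailed concept name assertions. In this section, $\mathcal U_{\mathcal A}$ is the universal model obtained by saturating $\mathcal A$ and attaching $T_\tau$ to each individual of type $\tau$. ABoxes are restricted to $\Sigma$ and have a root, which homomorphisms must preserve.

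An ABox is *positive* if its root is an answer to $q_T$. We write $\mathcal B-y$ for the restriction of $\mathcal B$ to the individuals other than $y$. A *tree* is the ABox of an $\mathcal{ELI}$-concept. A tree $H$ is *minimal* if it is saturated and positive, and $H-y$ is not positive for any non-root $y$.

**Lemma 6.** *Given a saturated positive ABox $\mathcal B$, a minimal tree $\mathsf{tree}(\mathcal B)$ with a homomorphism to $\mathcal B$ can be computed with membership queries, in time polynomial in $n$ and the size of $\mathcal B$.*

Given a hypothesis $H$ and a positive counterexample $\mathcal A$, we would like to apply Lemma 6 to the infinite product $\mathcal U_H\times\mathcal U_{\mathcal A}$. We approximate the factors by finite models that are exact along a set $W$ of words, and we learn $W$ along the way.

The model $\mathcal M_W(\mathcal A)$ is obtained from $\mathcal U_{\mathcal A}$ as follows. Add an element $c_\tau$ of each anonymous type $\tau$, with an $r$-edge to $c_{\tau'}$ for each $\tau'\in\mathsf{succ}_r(\tau)$. Then delete every topmost anonymous element whose word is not in $W$, together with its subtree, and redirect its incoming edge to the $c_\tau$ of the same type. The result is a model of $\mathcal A$ and $\mathcal O$.

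A walk in a tree $H$ is labeled by a word over roles. We *reduce* this word by cancelling factors $rr^-$ and $r^-r$. Let $W(H)$ be the set of those reduced labels that contain no inverse role.

**Lemma 7.** *Let $H$ be a tree.*

1. *If $H$ is minimal, then $W(H)\subseteq W(q_T)$.*
2. *If $W(H)\subseteq W$, then every homomorphism from $H$ to $\mathcal M_W(\mathcal A)$ is a homomorphism to $\mathcal U_{\mathcal A}$.*

So whenever the approximation misleads the learner, it reveals one of the at most $n^2$ words of $W(q_T)$. Let $\mathcal B_\top$ have one individual with all concept names and all role loops from $\Sigma$.

> **Algorithm 1.** Set $H:=\mathsf{tree}(\mathcal B_\top)$ and $W:=\emptyset$. While the equivalence query for $H$ returns a counterexample $\mathcal A$:
>
> 1. Set $H':=\mathsf{tree}(\mathcal M_W(H)\times\mathcal M_W(\mathcal A))$.
> 2. If $W(H')\not\subseteq W$, add $W(H')$ to $W$ and return to Step 1.
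> 3. Set $H:=H'$.

### 4.2 Dependence on the Ambiguity

Some polynomial dependence on the ambiguity is unavoidable, even when universal models are finite. Consider the ontology with the axioms
$$A_i^{h-1}\equiv\exists r.(A_i^h\sqcap B_j^h),\qquad 1\le h\le n,\quad i,j\in\{0,1\}.$$
After naming the conjunctions, it has ambiguity $O(n2^n)$.

Use $A_0^0,A_1^0$ as keys, $B^h_{w_h}$ in the $h$-th step of $L_w$, and $B_0^k,B_1^k$ in $P_k$. A match of $L_w$ that leaves the ABox in step $h$ does so at an individual satisfying some $A_i^{h-1}$, and this propagates back to a key. Hence Lemma 1 still holds. The rest of the proof of Theorem 1 is unchanged and again gives the bound $2^{n/2}$.

## 5 Conclusion

Tree-shaped queries are easy to learn without an ontology and easy to evaluate under $\mathcal{EL}$-ontologies. We have shown that four $\mathcal{EL}$ axioms nevertheless make them hard to learn. For a fixed ontology, exponential ambiguity is necessary for this. We do not have a full classification of the $\mathcal{EL}$-ontologies under which $\mathcal{ELI}$-concepts are polynomial time learnable. Since $\mathcal O_*$ defines each key twice, our lower bounds also leave open the case of terminologies, in which every name has at most one definition.

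## A Proofs for Section 3.1

**Proof of Lemma 1.** For each exposed $w$, choose an individual $a$ that witnesses this and an $r$-path $a=d_0,d_1,\dots,d_\ell$ in $\mathcal U_{\mathcal A}$ with $B_{w_k}(d_k)$ for all $k\geq 1$.

Suppose the path contains an anonymous element. Then the last individual on it satisfies a key. The inclusions $\exists r.(A_i\sqcap B_j)\sqsubseteq A_i$ carry that key back to $a$, a contradiction. So $d_\ell$ is an individual.

If two exposed words differ in position $k$ and yield the same pair $(a,d_\ell)$, then $a$ satisfies $P_k$, again a contradiction. The map $w\mapsto(a,d_\ell)$ is therefore injective. ∎

A *layered* ABox has *upper* and *lower* individuals, and some $s$-edges from upper to lower ones. Each lower individual is the root of its own copy of $\mathcal A_J$ for an $s$-free concept $J$, its *content*. There are no other assertions. In the universal model, each such $\mathcal A_J$ is replaced by $\mathcal U_J$. So a lower individual satisfies an $s$-free concept iff its content implies that concept.

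The ABox $\mathcal A_{Q(J)}$ is layered. Its root $a$ is upper and has the successors $y$, with content $J$, and $b_1,\dots,b_m$, with content $K$. Each occurrence of $E_l$ contributes an upper individual, called an *$l$-hub*, and a lower individual with content $Z_l$, called an *$l$-leaf*. An $l$-hub has two successors: its $l$-leaf, and either $y$ or some $b_k$ with $k\ne l$. It is the only predecessor of its leaf.

**Proof of Lemma 2.** In Point 1, "if" is clear. For "only if", consider $\mathcal A_{Q(J)}$. The predecessors of $b_k$ are $a$ and $l$-hubs with $l\neq k$. Their successors have content $J$, $K$, or $Z_l$ with $l\neq k$, and none of these implies $Z_k$. So $b_k$ does not satisfy $E_k$. Only $y$ can then witness the first conjunct of $Q(C)$, which gives $J\sqsubseteq C$.

For Point 2, let $b$ witness the first conjunct of $Q(C)$ at $a$. It is an individual. If $b$ is quiet, it is as required. Otherwise, $b$ satisfies some $Z_k$. Let $b'$ witness $\exists s.(K\sqcap\mathop{\sqcap}_{l\ne k}E_l)$ at $a$. The walk $b',a,b$ shows that $b'$ also satisfies $E_k$. Hence $\mathcal A\models Q(K)(a)$. ∎

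## B Proof of Theorem 1

**Proof of Lemma 3.** Apply Point 2 of Lemma 2. As $K$ is valid, it suffices to show that a quiet individual $b$ that satisfies $C_{w,z}$ also satisfies a valid concept.

The elements on the $t$-paths that witness $C_{w,z}$ at $b$ are individuals. By the collision alarms, those at positions $1,\dots,p$ satisfy no collision. Since $w$ is not exposed, each of them that satisfies $L_w$ satisfies a key. Thus $b$ satisfies some $D(\sigma_1,\dots,\sigma_n)$ with all $\sigma_k\in\{0,1\}^2$. It also satisfies some $\langle\gamma\rangle$, where $\gamma$ results from $\gamma_z$ by replacing each $L$ with $0$ or $1$.

The first separator of $\gamma$ is $1$ and the last is $0$, so two consecutive separators are $1$ and $0$. Hence $b$ satisfies $\langle\psi_{j,z_j}\rangle$ for some $j$. By the key alarms, $b$ satisfies no $\langle\varphi_k\rangle$. So no $\sigma_k$ is $00$. ∎

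**Proof of Lemma 4.** Write $C_1\times\dots\times C_k\to C$ if the connected component of the tuple of roots in $\mathcal U_{C_1}\times\dots\times\mathcal U_{C_k}$ has a root-preserving homomorphism to $\mathcal U_C$.

*Claim 1.* $\prod_xJ_x\to J_\emptyset$.

The component consists of the root and one $t$-path of length $p$ for each function $\kappa:\{0,1\}^n\to\{1,\dots,n\}$. This path uses the $\kappa(x)$-th path of $J_x$ in coordinate $x$. At each position hangs a product of trees $T_i$, which we may project to any coordinate, independently for each position.

Fix $\kappa$. There are $k,x,x'$ with $\kappa(x)=\kappa(x')=k$, $x_k=0$, and $x'_k=1$. Otherwise, choose for every $k$ a bit $v_k$ that differs from $x_k$ for all $x\in\kappa^{-1}(k)$. Then $x=v$ and $k=\kappa(v)$ give a contradiction.

Map the path for $\kappa$ to the $k$-th path of $J_\emptyset$. Coordinate $x$ carries $g_k(01)$, which agrees with $g_k(00)$ except at position $3k$. At that position, coordinate $x'$ has the letter $0$. So we project to $x'$ at position $3k$ and to $x$ elsewhere. This proves Claim 1.

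The *support* of a word is the set of positions whose letter is not $*$. A word *contains* the words obtained from it by replacing letters with $*$. Let $R_\varphi$ be the conjunction of all $\langle\delta\rangle$ such that $\delta\in\{0,1,*\}^p$ has support of size at most three and contains no $\varphi_k$. Define $R_\psi$ in the same way, excluding the $\psi_{j,i}$ instead. Both concepts are quiet and have size $O(n^4)$.

*Claim 2.* Let $Z$ be an alarm, and let $Y$ be some $J_x$ or an alarm other than $Z$. Then $Z\times Y\to R_\varphi$ or $Z\times Y\to R_\psi$.

The component has one $t$-path for each pair of a word $\alpha$ of $Z$ and a word $\beta$ of $Y$. Consider the part that hangs at one position of this path.

- If one of the two letters is $*$, it has no labels and no $r$-edges.
- Otherwise, if one of the letters is $i\in\{0,1\}$, it projects to $T_i$. We use the letter of $\beta$ when there is a choice.
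- Otherwise, the letters are $P_k$ and $P_{k'}$, and $k\ne k'$ because $Y\ne Z$. The elements of $\mathcal A_{P_k}$ have levels $0,\dots,\ell$ that increase by one along $r$-edges, with labels only on level $k$. The part consists of pairs of equal level. It thus has no labels and maps to a branch of $T_0$.

So the path, with everything hanging from it, maps to $\mathcal U_{\langle\delta\rangle}$ for a word $\delta\in\{0,1,*\}^p$ whose support is the intersection of the supports of $\alpha$ and $\beta$. This support has size at most three. There are three cases.

- One of $Z,Y$ is a collision alarm. Then all $\delta$ have support of size at most one, and $Z\times Y\to R_\varphi$.
- $Y=J_x$. Then each $\delta$ is contained in a word of $J_x$ and so contains no $\varphi_k$. Again $Z\times Y\to R_\varphi$.
- $Z=\langle\varphi_k\rangle\sqcap\langle\psi_{j,i}\rangle$ and $Y=\langle\varphi_{k'}\rangle\sqcap\langle\psi_{j',i'}\rangle$. If $k\ne k'$, no $\delta$ has both positions of a pair in its support, and $Z\times Y\to R_\varphi$. Otherwise $(j,i)\ne(j',i')$, all $\delta$ have support of size at most two, and $Z\times Y\to R_\psi$.

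This proves Claim 2.

Let $\mathcal N$ be the disjoint union of a copy of $\mathcal A_{0\cdots0}$ and the following layered ABox. The lower individuals are $y$ with content $J_\emptyset$, $b_k$ with content $K$ and $d_k$ with content $Z_k$ for $1\le k\le m$, and $c_\varphi,c_\psi$ with contents $R_\varphi,R_\psi$. The upper individuals are:

| upper individual | $s$-successors |
|---|---|
| $a$ | $y$ and all $b_k$ |
| $h_0$ | $y,c_\varphi,c_\psi$, and all $b_k$ |
| $h_l$, for $1\le l\le m$ | $y,c_\varphi,c_\psi,d_l$, and all $b_k$ with $k\ne l$ |

The size of $\mathcal N$ is $O(n^5)$.

For Point 1, note that $d_k$ is the only one of these lower individuals that satisfies $Z_k$. It shares no predecessor with $b_k$, so $b_k$ does not satisfy $E_k$. By (F1), $y$ does not satisfy $C_{w,z}$. Hence the first conjunct of $q_{w,z}$ fails at $a$.

For Point 2, it suffices to map $\prod_x\mathcal U_{\mathcal A_x}$ homomorphically to $\mathcal U_{\mathcal N}$, sending the tuple of roots to $a$. We project all components other than that of the root to the copy of $\mathcal U_{\mathcal A_{0\cdots0}}$. The root component consists of tuples of upper individuals, tuples of lower individuals, and $s$-edges between them. In addition, each lower tuple carries the root component of the product of its contents. These attached parts are pairwise disjoint and have no further $s$-edges.

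Map an upper tuple to $a$ if all coordinates are roots, to $h_l$ if all are $l$-hubs, and to $h_0$ otherwise. Map a lower tuple, together with its attached part, as follows.

1. If all coordinates are $y$, map it to $y$, using Claim 1.
2. If no coordinate is a leaf and some coordinate is a $b_k$, map it to one such $b_k$, by projection.
3. If all coordinates are $l$-leaves, map it to $d_l$, by projection.
4. Otherwise, for some $l$, one coordinate is an $l$-leaf and another is not. Project to these two and map to $c_\varphi$ or $c_\psi$, using Claim 2.

It remains to check the $s$-edges. Successors of the tuple of roots fall under Case 1 or 2. A successor of a tuple of $l$-hubs has no coordinate $b_l$ and no $l'$-leaf with $l'\ne l$, so its image is a successor of $h_l$. Finally, every predecessor of a tuple of $l$-leaves is a tuple of $l$-hubs. Thus tuples mapped to $h_0$ have no successor in Case 3. ∎

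**Proof of Theorem 1.** The oracle maintains sets $S_1,S_2$, both initially $\{0,1\}^n$, such that its answers are correct for all $q_{w,z}$ with $w\in S_1$ and $z\in S_2$.

On a membership query $(\mathcal A,a)$, it removes from $S_1$ the words exposed in $\mathcal A$. If $\mathcal A\models Q(J)(a)$ for some valid $J$, it picks one such $J$, removes from $S_2$ the possible exception in (F2), and answers "yes". Otherwise it answers "no", which is correct by Lemma 3.

On an equivalence query, it checks whether the hypothesis fails at the root of some $\mathcal A_x$. If so, it returns that example and removes $x$ from $S_2$. Otherwise it returns $(\mathcal N,a)$, which is a counterexample by Lemma 4.

Let $M$ be the total size of the queries answered so far. By Lemma 1, at most $M^2$ words have left $S_1$, and at most $M$ have left $S_2$. While $M<2^{n/2}$, there remain $w\in S_1$ and distinct $z,z'\in S_2$. The targets $q_{w,z}$ and $q_{w,z'}$ disagree on $\mathcal A_z$, so the learner cannot stop. It must therefore pose a query that brings the total size to at least $2^{n/2}$. At that moment, all earlier answers are correct for some target of size $O(n^5)$, and all counterexamples have size $O(n^5)$. ∎

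## C Proof of Theorem 2

**Proof of Lemma 5.** For Point 1, $J_x\sqsubseteq D_w$ because keys imply locks. We show by induction that the concepts $V_{h,c}$ used in $J_x$ satisfy $V_{h,F'(x)}\sqsubseteq G_{F'}$, for all subformulas $F'$ of depth $h$. If $F'$ is a literal over $x_k$ with value $c$, then $V_{0,c}$ has the conjunct $\exists u^k.A_{[x_k=c]}$, which is $G_{F'}$. If $F'=\mathrm{nand}(F_0,F_1)$, use the conjunct for $(c_0,c_1)=(F_0(x),F_1(x))$ and $A_{c_i}\sqsubseteq L_w$. Taking $F'=F$ gives $J_x\sqsubseteq G_F$.

For Point 2, let $x=x(b)$. By the alarms (c), and since $w$ is not exposed, every element that is reached from $b$ along some $\pi u^k$ and satisfies $L_w$ also satisfies a key. In particular, $b$ satisfies $\exists u^k.A_{x_k}$ for all $k$. The alarms (b) then give:

$(*)$ If an element at an address of depth $d$ satisfies $A_c\sqcap\exists u^k.A_j$, then $j=[x_k=c]$.

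So in a match of $D_w$ at $b$, the locks below the leaves carry exactly the keys that $J_x$ prescribes. Hence $\mathcal A\models J_x(b)$.

Next, let $F'$ be a subformula of depth $h$, and let an element at an address of depth $d-h$ satisfy $A_c\sqcap G_{F'}$. We show that $c=F'(x)$. For literals, this is $(*)$. For $F'=\mathrm{nand}(F_0,F_1)$, the witnesses of $L_w\sqcap G_{F_i}$ satisfy keys $A_{c_i}$. By induction, $c_i=F_i(x)$, and by the alarms (a), $c=\mathrm{nand}(c_0,c_1)$. Since $b$ satisfies $A_1\sqcap G_F$, we obtain $F(x)=1$. ∎

**Proof of Theorem 2.** Take $\Sigma=\{A_0,A_1,B_0,B_1,r,s,t,e_0,e_1,u\}$, and let $\Pi$ be a polynomial time predictor for $\mathcal{ELI}$-concepts over $\Sigma$ under $\mathcal O_*$. We predict an unknown formula $F$ of size at most $N$ with error at most $\varepsilon$.

We may assume $F(0,\dots,0)=1$. Indeed, we can pass to $F\vee\neg x'$ for a fresh variable $x'$, and set $x'=1$ in all random examples. By balancing [17], $F$ has an equivalent formula of depth $O(\log N)$. Pushing negations to the leaves, translating to NAND, and padding with $F'\equiv\mathrm{nand}(\neg F',\neg F')$ gives the shape required in Section 3.3, with a depth $d=O(\log N)$ that depends only on $N$.

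Run $\Pi$ with error $\varepsilon/2$ and with size bounds for the targets $Q(C_{w,F})$ and the examples $\mathcal A_{Q(J_x)}$. Its time bound $T$ is polynomial in $n,N,\ell,1/\varepsilon$. We can thus choose $\ell=O(\log(nN/\varepsilon))$ such that $T^22^{-\ell}\le\varepsilon/2$. We stop $\Pi$ after at most $T$ steps, output its guess, and serve its requests as follows.

- A random example $x$ is passed on as $\mathcal A_{Q(J_x)}$ with its root, with the same label. The final unlabeled example is translated in the same way.
- A membership query $(\mathcal A,a)$ is answered "yes" iff some $x\in\{0\cdots0\}\cup\{x(b)\mid b\in\mathsf{ind}(\mathcal A)\}$ satisfies $F(x)=1$ and $\mathcal A\models Q(J_x)(a)$.

This takes polynomial time, using membership queries to $F$ and polynomial time evaluation of $\mathcal{ELI}$-concepts [5]. The simulation does not refer to any $w$.

The labels are correct for $Q(C_{w,F})$, whatever $w$ is. Indeed, no word is exposed in $\mathcal A_{J_x}$, which has no $r$-edges, and its root $b$ is quiet with $x(b)=x$. By Lemmas 2 and 5, $Q(J_x)\sqsubseteq Q(C_{w,F})$ iff $F(x)=1$.

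Every answer "yes" is correct by Point 1 of Lemma 5. Every answer "no" is correct if $w$ is not exposed in $\mathcal A$, by Point 2 of Lemma 2 and Point 2 of Lemma 5.

Now draw $w$ uniformly and independently of the simulation. By Lemma 1, $w$ is exposed in one of the queried ABoxes with probability at most $T^22^{-\ell}\le\varepsilon/2$. If it is not, the simulation coincides with the true run of $\Pi$ for $Q(C_{w,F})$ on the same coins and examples. For each $w$, the true run errs with probability at most $\varepsilon/2$. The total error is therefore at most $\varepsilon$. ∎

## D Proofs for Section 4

**Lemma 8.** *Let $\mathcal B$ be saturated and let $y$ be a non-root individual such that $\mathcal B-y$ is not positive. Then $y$ is in the image of every homomorphism from $q_T$ to $\mathcal U_{\mathcal B}$.*

**Proof.** As $q_T$ is connected, a homomorphism that avoids $y$ also avoids the tree attached to $y$. The ABox $\mathcal B-y$ is saturated, and its individuals keep their types. So the homomorphism maps into $\mathcal U_{\mathcal B-y}$, a contradiction. ∎

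**Proof of Lemma 6.** We interleave unraveling and minimization, as in [12]. We maintain a positive ABox $S$ that consists of a copy of $\mathcal B$ and a *tree part*, which contains the root. We also maintain a homomorphism $g:S\to\mathcal B$ that preserves types exactly and is the identity on the copy. It follows that $S$ is saturated.

Some leaves of the tree part are *open*. An open node $v$ has an edge $R(v,b)$ into the copy for every $R(g(v),b)\in\mathcal B$, where $R$ ranges over roles. There are no other edges between the two parts. Initially, the tree part is one open node, mapped to the root of $\mathcal B$. While there is an open node $v$, do the following.

*Expand.* Close $v$ and delete its edges into the copy. For each $R(g(v),b)\in\mathcal B$, give $v$ a new open $R$-child $v'$ with $g(v')=b$.

*Prune.* Go through the new children, and delete each one whose deletion leaves $S$ positive, as determined by a membership query.

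We first show that Expand preserves positivity. Call an individual *full* if it is open or lies in the copy. Relate each individual $d$ before the step to itself, and to all full $d'$ after the step with $g(d')=g(d)$. Related individuals have the same type. Moreover, if $d$ is related to $d'$, then each $R$-neighbor $e$ of $d$ is related to an $R$-neighbor of $d'$:

- if $d'$ is full, take $g(e)$ in the copy;
- if $d=d'=v$ and $e$ lies in the copy, take the corresponding new child;
- in all other cases, take $e$.

This relation extends to the universal models by relating corresponding anonymous elements, so it preserves $\mathcal{ELI}$-concepts. The same argument shows that the initial $S$ is positive.

Let $y$ survive pruning, and let $S$ be the ABox at the end of that step. By monotonicity, $S-y$ is not positive. For every later ABox $S'$, there is a homomorphism from $S'-y$ to $S-y$: fix the individuals of $S$ and send all newer nodes into the copy by $g$. So $S'-y$ is not positive either.

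By Lemma 8, the tree part has at most $n$ nodes after each pruning. Each step closes a node that is never deleted, so there are at most $n$ steps. At the end, the tree part is disconnected from the copy and is the required minimal tree. ∎

**Proof of Lemma 7.** For Point 1, take a homomorphism from $q_T$ to $\mathcal U_H$. By Lemma 8, its image contains all individuals of $H$. The undirected graph of $\mathcal U_H$ is a tree without multi-edges, so the reduced label of a walk depends only on its endpoints. Any two individuals of $H$ are joined by the image of a path in $q_T$. Hence $W(H)\subseteq W(q_T)$.

For Point 2, suppose that a node $v$ is mapped to some $c_\tau$, and choose $v$ closest to the root. On the path from the root to $v$, let $v'$ be the last node mapped to an individual. The image of the path from $v'$ to $v$ stays in the tree attached to that individual until its last step, which follows a redirected edge. Its reduced label is thus the word of a topmost deleted element. This word lies in $W(H)\setminus W$, a contradiction. ∎

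**Proof of Theorem 3.** All hypotheses of Algorithm 1 are positive trees and so imply $q_T$. Hence all counterexamples are positive. Both factors in Step 1 are then models of $\mathcal O$ that satisfy $q_T$ at the root. Their product is saturated and positive, and Lemma 6 applies.

By Point 1 of Lemma 7, $W\subseteq W(q_T)$ holds throughout. So $W$ is enlarged at most $n^2$ times, and its words have length less than $n$. The model $\mathcal M_W(\mathcal A)$ therefore has at most
$$|\mathsf{ind}(\mathcal A)|\cdot(1+n^2\,\mathsf{amb}_{\mathcal O}(n))+|\mathcal O|$$
elements, and likewise for $H$. Each execution of Step 1 is thus within the time bound.

It remains to count the executions of Step 3. At that step, Point 2 of Lemma 7 gives homomorphisms $f:H'\to\mathcal U_H$ and $H'\to\mathcal U_{\mathcal A}$. If $\tau\subseteq\tau'$, then each type in $\mathsf{succ}_r(\tau)$ is contained in one in $\mathsf{succ}_r(\tau')$. So $f$ extends to a homomorphism $\mathcal U_{H'}\to\mathcal U_H$ that sends anonymous elements to anonymous elements. Compose this extension with a homomorphism from $q_T$ to $\mathcal U_{H'}$. By Lemma 8, every individual of $H$ is in the image of $f$, and
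$$|\mathsf{ind}(H)|\le|\mathsf{ind}(H')|\le n.$$

Suppose the first inequality is an equality. Then $f$ is a bijection on individuals and, as both ABoxes are trees, on role assertions. It is not an isomorphism, since $H'$ maps to $\mathcal U_{\mathcal A}$ while $H$ does not. So $H'$ has fewer concept name assertions than $H$. Consequently, Step 3 is executed at most $n(n|\Sigma|+1)$ times. ∎
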